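# Which Minimum Does Anon Choose? Delayed Negative Adaptivity Can Select Sharp Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The Anon optimizer allows any real adaptivity $\gamma$ and secures convergence by freezing its pre-conditioner over doubling blocks. Negative adaptivity was proposed as a route to flatter minima, but the convergence theory does not say which minimum is reached. We study this question under label noise, almost surely along a single run with fixed hyperparameters. For every $\gamma\ge0$, Anon reduces an explicit sharpness measure, with average stationarity error $O(1-\beta_2)$. For every $\gamma<0$, there are five-parameter problems on which Anon, from every initialization, alternates forever between sharp minima. Its sharpness exceeds the optimum $\mathcal S_*$ by a factor of order $(\mathcal S_*/\epsilon)^{|\gamma|/2}$, while SGD and Anon with $\gamma=1$ come within one percent of $\mathcal S_*$. Shorter blocks remove the failure for all $\gamma$, at a provable cost in regret. For regular block schedules, $O(\sqrt T)$ regret and sharpness reduction are compatible exactly when $\gamma\ge0$.

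## 1 Introduction

Overparameterized models have many parameters with zero training loss, and the optimizer decides which one is returned. Y. Zhang et al. (2026) organize element-wise optimizers by their *adaptivity*, which is $0$ for SGD and about $1$ for Adam. Their optimizer Anon realizes any adaptivity $\gamma\in\mathbb R$. Its convergence rests on Incremental Delay Update (IDU), which refreshes the pre-conditioner only at steps $1,2,4,\dots$. They explain the success of $\gamma<0$ on convolutional networks by the intuition that lower adaptivity prefers flatter minima.

These two ingredients may interfere. Gradient noise moves an optimizer along a set of minimizers on the clock $\sum_t\eta_t^2$. With Anon's step size $\eta_t=\eta_0/\sqrt t$, each doubling block lasts about $\eta_0^2\ln2$ on this clock. The delay therefore never becomes negligible for the choice of minimum, although it is harmless for the loss. This raises a question: *does negative adaptivity still favor flat minima when it acts through a delayed pre-conditioner?*

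We show that it can do the opposite. Our contributions are as follows.

- **An Almost Sure Description of Anon.** Within each block, Anon descends a weighted Hessian trace. The errors in this description form a convergent series over the entire run (Theorem 3.1).
- **A Threshold at Zero Adaptivity.** For $\gamma\ge0$, Anon reduces an explicit regularizer (Theorem 3.2). For every $\gamma<0$, it can remain arbitrarily sharper than SGD (Theorem 3.3). The exponent of this loss is optimal when blocks approximately solve their subproblems (Proposition 3.4).
- **A Repair and Its Price.** Slightly shorter blocks restore the regularizer for every real $\gamma$. For $\gamma\neq0$, they necessarily lose the $O(\sqrt T)$ regret (Proposition 3.5).

## 2 Preliminaries

### 2.1 Review of Anon and Its Schedules

Fix $\gamma\in\mathbb R$, $\epsilon>0$, $\beta_1,\beta_2\in[0,1)$ and refresh times $1=a_1<a_2<\cdots$, with $a_0=0$. Let $g_t$ be the stochastic gradient at $\theta_t$. With element-wise operations, Anon is

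$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & \sigma_k&=\mathit{EMA}(g^2_{a_{k-1}+1:a_k};\beta_2)+\epsilon,\\
w_k&=\tfrac12(w_{k-1}+\sigma_k^\gamma), & v_k&=w_k^{-1/2},\\
\theta_{t+1}&=\theta_t-\eta_tV_km_t/(1-\beta_1^t) & &\text{for }a_k\le t<a_{k+1}.
\end{aligned}\tag{1}
$$

Here $m_0=0$, $w_1=\sigma_1^\gamma$, $V_k=\operatorname{diag}(v_k)$, and $\mathit{EMA}$ is the bias-corrected exponential average. The case $\gamma=0$ is SGD with momentum. We write $\theta^k=\theta_{a_k}$.

Throughout, $\eta_t=\eta_0t^{-p}$ with $p\in(2/5,1/2]$, and $a_{k+1}-a_k\ge a_k^{9/10}$ for large $k$.

**Definition 2.1.** The *duration* of block $k$ is $\tau_k=\sum_{a_k\le t<a_{k+1}}\eta_t^2$. A schedule is *short* if $\tau_k\to0$, *long* if $\liminf\tau_k>0$, and *regular* if it is one of the two.

Anon's default schedule $a_k=2^{k-1}$ is long for every $\eta_0$.

### 2.2 Label Noise and Sharpness

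Let $r:\mathbb R^d\to\mathbb R^n$ be the residuals of a model, with Jacobian $J$. The loss is $f=\sum_j\ell(r_j)$, where $\ell$ is the Huber function with any fixed threshold. This includes the squared loss when residuals are bounded. Let $\mathcal H_t$ be the history through step $t$.

**Assumption 2.2.** On an open set $\mathcal U$, the map $r$ has bounded derivatives of each positive order, and $JJ^\top\succeq\mu I$ for some $\mu>0$. Whenever $\theta_t\in\mathcal U$, we have $g_t=J(\theta_t)^\top\hat r_t$, where $\hat r_t$ is uniformly bounded and

$$
\mathbb E[\hat r_t\mid\mathcal H_{t-1}]=\ell'(r(\theta_t)),\qquad \|\hat r_t+\xi_t\|\le C\|r(\theta_t)\|.
$$

The label noise $\xi_t$ is uniformly bounded, independent of $\mathcal H_{t-1}$, and has mean zero and covariance $\nu I$ with $\nu>0$.

This covers full batches and uniformly sampled mini-batches. Our general results hold almost surely on the event

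$$
\mathcal E=\{\liminf\nolimits_t\operatorname{dist}(\theta_t,\mathcal U^c)>0\},
$$

which is certain when $\mathcal U=\mathbb R^d$.

Let $\Gamma=\{\theta\in\mathcal U:r(\theta)=0\}$. The *sharpness* $\mathcal S=\|J\|_F^2$ equals $\operatorname{tr}\nabla^2f$ on $\Gamma$, and we put $\mathcal S_*=\inf_\Gamma\mathcal S$. For $V=\operatorname{diag}(v)\succ0$, define

$$
h_i=\nu(J^\top J)_{ii},\qquad S_v=\sum_iv_ih_i,\qquad P_v=V-VJ^\top(JVJ^\top)^{-1}JV.
$$

The matrix $P=P_{\mathbf 1}$ is the orthogonal projection onto $\ker J$, which on $\Gamma$ is the tangent space. We have $P_v=P_vP$. Since $x^\top P_vx=\min_y\|V^{1/2}(x-J^\top y)\|^2$, we also have

$$
(\min\nolimits_iv_i)\,P\preceq P_v\preceq(\max\nolimits_iv_i)\,P.\tag{2}
$$

### 2.3 The Bias of Existing Optimizers

Label noise drives SGD to reduce the Hessian trace (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022) obtain the limiting flow using the method of Katzenberger (1991).

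The closest work is Li et al. (2025). They derive a slow equation for adaptive methods with $1-\beta_2\asymp\eta^2$. For power pre-conditioners corresponding to $0\le\gamma<2$, they identify the regularizer $\sum_ih_i^{1-\gamma/2}$. In our notation, and for any real $\gamma$, it becomes

$$
R_\gamma(\theta)=\sum_i\int_1^{h_i(\theta)+\epsilon}s^{-\gamma/2}\,ds.
$$

K. Zhang et al. (2026) recover Adam's regularizer when $1-\beta_2\asymp\eta^\alpha$ with $1<\alpha<2$. At $\alpha=1$ they find an additional drift caused by third moments.

Both analyses of adaptive methods refresh the pre-conditioner at every step and let $\eta\to0$ over a horizon of order $\eta^{-2}$. We treat delayed refreshes, fixed $\beta_2$ and an infinite horizon. The failure we find occurs with symmetric noise and for every $\beta_2$.

We measure how well a run follows $R_\gamma$ by

$$
\mathcal G_\gamma=\limsup_{m\to\infty}\frac{\sum_{k\le m}\bar\tau_k\|P\nabla R_\gamma(\theta^k)\|^2}{\sum_{k\le m}\bar\tau_k},\qquad\bar\tau_k=\min(\tau_k,1).
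$$

The finitely many terms with $\theta^k\notin\mathcal U$ are omitted.

## 3 Selection of Minima for All Real Adaptivities

### 3.1 The Motion Along the Minimizers

A *test function* is a smooth $\varphi(\theta,v)$ whose $\theta$-derivatives of each positive order are bounded on $\mathcal U$, uniformly for $v$ in compact subsets of $(0,\infty)^d$. Gradients are taken in $\theta$.

**Theorem 3.1** (Almost sure reduction). *Let Assumption 2.2 hold and let $\varphi$ be a test function. For $a_k\le t<a_{k+1}$, define $\delta_t$ by*

$$
\varphi(\theta_{t+1},v_k)-\varphi(\theta_t,v_k)=-\frac{\eta_t^2}{4}\big\langle\nabla\varphi(\cdot,v_k),P_{v_k}\nabla S_{v_k}\big\rangle(\theta_t)+\delta_t.\tag{3}
$$

*Almost surely on $\mathcal E$, we have $\|r(\theta_t)\|^2=O(\eta_t\ln t)$, and the series $\sum_t\delta_t$ over large $t$ converges.*

Thus block $k$ runs a gradient flow of $S_{v_k}$ along $\Gamma$ for time $\tau_k/4$. The proof is in Appendix B.

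### 3.2 How the Sign of Adaptivity Influences the Selection

For $\gamma\ne0$, consider the energy

$$
E(\theta,w)=\sum_i\Big[w_i^{-1/2}(h_i(\theta)+\epsilon)+\frac12\int_1^{w_i}s^{1/\gamma-3/2}\,ds\Big].\tag{4}
$$

The flow within a block lowers $E$. Up to estimation noise, a refresh moves $w$ halfway toward $w^*(\theta)=(h(\theta)+\epsilon)^\gamma$. The derivative

$$
\partial_{w_i}E=\tfrac12w_i^{-3/2}\big(w_i^{1/\gamma}-h_i-\epsilon\big)\tag{5}
$$

has the sign of $\gamma(w_i-w_i^*)$. **Refreshes lower the energy when $\gamma>0$ and raise it when $\gamma<0$.**

Such energies are classical in iterative reweighting (Geman and Reynolds, 1992; Daubechies et al., 2010). Reweighted least squares is also known to diverge for large exponents (see Adil et al., 2019). The next two theorems establish the corresponding behaviors for the stochastic algorithm (1).

**Theorem 3.2** (Sharpness reduction). *Let Assumption 2.2 hold. Suppose that the schedule is long and $\gamma\ge0$, or that it is short and $\gamma\in\mathbb R$. Then, almost surely on $\mathcal E$,*

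$$
\mathcal G_\gamma\le C(1-\beta_2),
$$

*where $C$ is deterministic and independent of $\beta_2$.*

**Theorem 3.3** (Selection of sharp minima). *Fix $\gamma<0$, $\epsilon>0$, the step sizes and a long schedule. For every sufficiently large $N$, there is a problem satisfying Assumption 2.2 on $\mathcal U=\mathbb R^5$, with $2N\le\mathcal S_*/\epsilon\le3N$, such that the following hold almost surely for every initialization and all $\beta_1,\beta_2\in[0,1)$.*

1. *With adaptivity $\gamma$, the loss tends to zero, the iterates do not converge, and*
$$
\liminf_{t\to\infty}\mathcal S(\theta_t)\ge\frac{\mathcal S_*}{60}\Big(\frac{\mathcal S_*}{12\epsilon}\Big)^{|\gamma|/2}.
$$
*Moreover, $\mathcal G_\gamma\ge c>0$ with $c$ independent of $\beta_2$.*
2. *With any adaptivity $\gamma'\in[0,3/2]$ in place of $\gamma$,*
$$
\limsup_{t\to\infty}\mathcal S(\theta_t)\le1.01\,\mathcal S_*.
$$

The proofs are in Appendices C and D.

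**The Mechanism.** A coordinate with small curvature receives small gradients, so negative adaptivity gives it a small step size $v_i$. By (3), $v_i$ is also the price charged for curvature in that coordinate. During the next block, Anon therefore moves to a minimizer where this curvature is very large. By the time the price responds, another coordinate has become cheap. Two coordinates can exchange roles forever.

**Proposition 3.4** (Optimality of the exponent). *Let Assumption 2.2 hold with $\gamma<0$ and $\|\xi_t\|\le\Xi$. Almost surely on $\mathcal E$, if $S_{v_k}(\theta^{k+1})\le2\inf_\Gamma S_{v_k}$ for all large $k$, then*

$$
\limsup_k\mathcal S(\theta^k)\le2\sqrt2\,\mathcal S_*\big(2+4\Xi^2\mathcal S_*/\epsilon\big)^{|\gamma|/2}.
$$

The hypothesis excludes poor local minima within a block, which can also trap SGD. It holds on the problems of Theorem 3.3. The proof is in Appendix E.

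### 3.3 Delay, Regret and Flatness

Theorem 3.2 suggests shortening the blocks. To find the cost, take $p=1/2$ and $\beta_1=0$, and run Anon with projection on convex losses with bounded gradients and a bounded domain. Theorem 3.2 of Y. Zhang et al. (2026), whose proof applies to any schedule, gives

$$
\mathrm{Regret}_T=O\Big(\sqrt T+\sum_{a_k\le T}\sqrt{a_k}\Big).\tag{6}
$$

**Proposition 3.5** (Regret of regular schedules). *In this setting, every long schedule has regret $O(\sqrt T)$. For every short schedule and every $\gamma\ne0$, there are linear losses on $[0,1]$ with slopes in $[-1,1]$ such that $\mathrm{Regret}_T/\sqrt T\to\infty$.*

The proof is in Appendix F. Combining it with Theorems 3.2 and 3.3 gives the following.

**Corollary 3.6.** *Let $p=1/2$ and $\beta_1=0$. A regular schedule with both of the following properties exists if and only if $\gamma\ge0$:*

- *regret $O(\sqrt T)$ on all bounded online convex problems;*
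- *$\mathcal G_\gamma=O(1-\beta_2)$ almost surely on $\mathcal E$, on every problem satisfying Assumption 2.2.*

**A Cheap Repair.** Take $a_k=\lceil e^{\sqrt k}\rceil$ for large $k$. This schedule is short at $p=1/2$, so Theorem 3.2 applies for every real $\gamma$. It makes $O(\ln^2T)$ refreshes, and (6) gives regret $O(\sqrt T\ln T)$.

## 4 Conclusion

Under label noise, IDU turns Anon into an iteratively reweighted method for reducing curvature. The reweighting is a descent method for nonnegative adaptivity. For every negative adaptivity, it can produce a permanent alternation between sharp minima on a problem where SGD finds a nearly flattest one. The adaptivity and the refresh schedule should therefore be chosen together.

# Appendix

## A Limitations and Future Work

Our results concern motion along a manifold of minimizers under label noise. They do not address escape between separate basins or test accuracy, and we report no experiments. Theorem 3.3 is an asymptotic worst-case statement. For small $|\gamma|$ its construction needs an enormous range of curvatures, so it is consistent with the gains reported at $\gamma=-0.1$.

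The condition $p>2/5$ makes our error terms summable. Smaller $p$ and schedules that are neither short nor long remain open.

## B Proof of Theorem 3.1

**Conventions.** Symbols introduced in an appendix are local to it. The constants $c,C>0$ are deterministic and independent of $\beta_2$. Asymptotic statements hold almost surely on $\mathcal E$.

On $\mathcal E$, the gradients eventually satisfy a deterministic bound. The recursions for $m_t$ and $w_k$ forget their past geometrically. Hence $m_t$ eventually satisfies a deterministic bound, and $v_k$ eventually lies in a deterministic compact box in $(0,\infty)^d$.

We apply martingale estimates from a deterministic starting time. We stop when one of these bounds fails, or when the distance to $\mathcal U^c$ falls below a fixed positive rational. Countably many events on which no stop occurs cover $\mathcal E$, so we suppress this localization.

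The schedule satisfies $a_k\ge ck^{10}$. With $\rho_t=\sqrt{\eta_t}\ln t$, the condition $p>2/5$ therefore gives

$$
\sum_k\rho_{a_k}<\infty,\qquad\sum_t\big(\eta_t\rho_t^3+\eta_t^2\rho_t\big)<\infty.\tag{7}
$$

**Step 1: Removing momentum.** We use a variant of the usual auxiliary sequence (Ghadimi et al., 2015). Put

$$
\alpha_t=(1-\beta_1)\sum_{j\ge0}\frac{\beta_1^j\eta_{t+j}}{1-\beta_1^{t+j}}=\eta_t(1+O(1/t)),\qquad z_t=\theta_t-\frac{\beta_1\alpha_t}{1-\beta_1}Vm_{t-1},
$$

where $V$ is the pre-conditioner of step $t-1$. Then $z_t$ is $\mathcal H_{t-1}$-measurable and $z_t-\theta_t=O(\eta_t)$. If $t$ is not a refresh time, substitution in (1) gives

$$
z_{t+1}=z_t-\alpha_tVg_t.\tag{8}
$$

At a refresh time, $z_{t+1}-z_t=O(\eta_t)$.

**Step 2: The residual bound.** Let $F_t=f(z_t)$. The gradient of $f$ is bounded and uniformly Lipschitz along segments in $\mathcal U$. Also $\|\nabla f\|^2\ge\mu\|\ell'(r)\|^2\ge c\min(f,1)$. Away from refresh times, (8) gives

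$$
F_{t+1}\le F_t-c\eta_t\|\nabla f(z_t)\|^2+C\eta_t^2+X_t,
$$

where $X_t$ is a martingale difference with $|X_t|\le b_t:=C\eta_t\|\nabla f(z_t)\|$. Set $X_t=b_t=0$ at refresh times.

A refresh step changes $F_t$ by $O(\eta_t)$. Since $a_{k+1}-a_k\ge\frac12a_{k+1}^{9/10}$, we have $\eta_{a_{k+1}}\le\tau_k$ for large $k$. The step sizes at refresh times in $[s,t)$ therefore sum to at most $\eta_s+\sum_{j=s}^{t-1}\eta_j^2$.

By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, for any $\lambda>0$ we have, with probability at least $1-s^{-2}$,

$$
\sum_{j=s}^{t-1}X_j\le\frac\lambda2\sum_{j=s}^{t-1}b_j^2+\frac{2\ln s}{\lambda}\qquad\text{for all }t>s.
$$

Take $\lambda$ to be a small multiple of $1/\eta_s$, so that the descent term absorbs the sum of the $b_j^2$. By Borel–Cantelli, for all large $s$ and all $t>s$,

$$
F_t\le F_s+C\eta_s\ln s+\sum_{j=s}^{t-1}\big(C\eta_j^2-c\eta_j\min(F_j,1)\big).
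$$

Call $j$ *good* if $F_j\le(2C/c)\eta_j$. At any other large $j$, the summand is at most $-C\eta_j^2$. Since $\sum\eta_j^2=\infty$, there are infinitely many good times. If $s$ is the last one before $t$, then

$$
0\le F_t\le C'\eta_s\ln s-C\sum_{s<j<t}\eta_j^2.
$$

Because $s\eta_s/\ln s\to\infty$, this forces $t\le2s$ for large $s$. Thus $F_t=O(\eta_t\ln t)$, which proves the residual bound. From now on we also stop when $\|r(\theta_t)\|>\rho_t$.

**Step 3: A corrected test function.** We use a perturbed test function (Kushner and Yin, 2003), which plays the role of Katzenberger's projection. Fix $v$ and work where $\|r\|\le1$. Set

$$
M=JVJ^\top,\qquad y=-M^{-1}JV\nabla\varphi,\qquad L=JV(Dy)^\top,
$$

where $Dy$ is the Jacobian of $y$. Let $B$ be the symmetric solution of $MB+BM=-(L+L^\top)$. Since $M\succeq cI$, these objects are bounded and have bounded derivatives. Define

$$
\tilde\varphi=\varphi+y^\top r+\tfrac12r^\top Br,\qquad q=JV\nabla\tilde\varphi.
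$$

Differentiation gives

$$
V\nabla\tilde\varphi=P_v\nabla\varphi+O(\|r\|),\qquad q=Ar+O(\|r\|^2),
$$

where $A=L+MB$ is antisymmetric. The last remainder is quadratic in $r$ with smooth coefficients, so $Dq=AJ+O(\|r\|)$. Antisymmetry now yields

$$
r^\top q=O(\|r\|^3),\qquad\operatorname{tr}(Dq\,VJ^\top)=\operatorname{tr}(AM)+O(\|r\|)=O(\|r\|).\tag{9}
$$

On the other hand, $q_j=\nabla r_j^\top V\nabla\tilde\varphi$ and $\nabla S_v=2\nu\sum_j\nabla^2r_jV\nabla r_j$. Writing $W=JV\nabla^2\tilde\varphi\,VJ^\top$, the product rule gives

$$
\operatorname{tr}(Dq\,VJ^\top)=\operatorname{tr}W+\frac1{2\nu}\nabla\tilde\varphi^\top V\nabla S_v.
$$

Comparing with (9),

$$
\tfrac\nu2\operatorname{tr}W=-\tfrac14\langle\nabla\varphi,P_v\nabla S_v\rangle+O(\|r\|).\tag{10}
$$

**Step 4: Summing the errors.** Away from refresh times, Taylor's formula and (8) give

$$
\tilde\varphi(z_{t+1})-\tilde\varphi(z_t)=-\alpha_t\big\langle\hat r_t,J(\theta_t)V\nabla\tilde\varphi(z_t)\big\rangle+\tfrac12\alpha_t^2\xi_t^\top W(\theta_t)\xi_t+O(\eta_t^2\rho_t).
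$$

The vector paired with $\hat r_t$ is predictable and equals $q(\theta_t)+O(\eta_t)$. The first term is therefore $O(\eta_t\rho_t)$, and by (9) its conditional mean is $O(\eta_t\rho_t^3+\eta_t^2\rho_t)$. The second term is $O(\eta_t^2)$, and by (10) its conditional mean is the drift in (3), up to $O(\eta_t^2\rho_t)$.

By (7), the remainders are absolutely summable and the centered terms form an $L^2$-bounded martingale. Refresh steps contribute $O(\eta_{a_k})$ each, which is summable.

Finally, $\tilde\varphi(z_t,v_k)-\varphi(\theta_t,v_k)=O(\rho_t)$. The increments of this difference telescope within each block, and the boundary terms are summable by (7). Hence $\sum\delta_t$ converges. ∎

In particular, the sum of $\delta_t$ over any interval is $o(1)$ as its left endpoint tends to infinity, whatever its length.

## C Proof of Theorem 3.2

Put $\zeta_k=\sigma_k-\epsilon-h(\theta^k)$ and $\Delta_k=w_k-w^*(\theta^k)$. The gradient $\nabla R_\gamma(\theta)$ equals $\nabla S_v(\theta)$ evaluated at $v=w^*(\theta)^{-1/2}$. Thus

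$$
\|\nabla R_\gamma(\theta^k)-\nabla S_{v_k}(\theta^k)\|\le C\|\Delta_k\|.\tag{11}
$$

**Lemma C.1.** *For deterministic weights $\pi_k\in[0,1]$ with infinite sum,*

$$
\limsup_m\frac{\sum_{k\le m}\pi_k\|\zeta_k\|^2}{\sum_{k\le m}\pi_k}\le C(1-\beta_2).
$$

*Proof.* We have $\mathbb E[g_t^2\mid\mathcal H_{t-1}]=h(\theta_t)+o(1)$. The steps tend to zero and $\beta_2$ is fixed, so the exponential average of these means is $h(\theta^k)+o(1)$. Thus $\zeta_k=\zeta_k'+o(1)$, where $\zeta'_k$ is an exponential average of bounded martingale differences. Its squared weights sum to at most $1-\beta_2+o(1)$, whence

$$
\mathbb E[\|\zeta_k'\|^2\mid\mathcal H_{a_{k-1}}]\le C(1-\beta_2)+o(1).
$$

The deviations of $\|\zeta'_k\|^2$ from these means are bounded martingale differences. Since $\sum_k\pi_k^2/(\sum_{j\le k}\pi_j)^2<\infty$, martingale convergence and Kronecker's lemma show that their weighted average tends to zero. ∎

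**Short schedules.** Applying (3) to the coordinate functions shows that $\theta_t=\theta^k+o(1)$ for $a_k\le t\le a_{k+1}$. The recursion for $w_k$ then gives $\|\Delta_k\|\le\frac12\|\Delta_{k-1}\|+C\|\zeta_k\|+o(1)$, so

$$
\|\Delta_k\|^2\le C\sum_{0\le j<k}2^{-j}\|\zeta_{k-j}\|^2+o(1).
$$

Apply Lemma C.1 to each shift of the weights $\bar\tau_k$. Since $\zeta_k$ is bounded, the weighted average of $\|\Delta_k\|^2$ has upper limit at most $C(1-\beta_2)$.

Now take $\varphi=R_\gamma$ in (3). By (2), (11) and Young's inequality,

$$
R_\gamma(\theta^{k+1})-R_\gamma(\theta^k)\le\tau_k\big(-c\|P\nabla R_\gamma(\theta^k)\|^2+C\|\Delta_k\|^2+o(1)\big)+\sum_{a_k\le t<a_{k+1}}\delta_t.
$$

The function $R_\gamma$ is bounded and $\sum\tau_k=\infty$. Summing over $k$ proves the claim.

**Long schedules.** Fix $0<\tau_0<\liminf\tau_k$, and put

$$
G_k=P\nabla S_{v_k},\qquad D_k=\sum_{a_k\le t<a_{k+1}}\eta_t^2\|G_k(\theta_t)\|^2.
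$$

Take an initial part of block $k$ with duration in $[\tau_0,2\tau_0]$. It contains a time $t$ with $\|G_k(\theta_t)\|^2\le D_k/\tau_0$. Applying (3) to the components of $G_k$, then using $P_v=P_vP$ and Cauchy–Schwarz, gives $\|G_k(\theta_t)-G_k(\theta^k)\|\le C\sqrt{D_k}+o(1)$. With (11),

$$
\|P\nabla R_\gamma(\theta^k)\|^2\le C(D_k+\|\Delta_k\|^2)+o(1).\tag{12}
$$

Let $\gamma>0$. By (2) and (3), block $k$ lowers $E(\cdot,w_k)$ by at least $cD_k$, up to its error terms.

Consider one coordinate at refresh $k$, and let $e=w_{k-1,i}-w_i^*(\theta^k)$. Then $\Delta_{k,i}=e/2+O(|\zeta_{k,i}|)$. By (5), $\partial_{w_i}E$ equals $w_i-w_i^*$ times a factor in $[c,C]$. Halving the deviation $e$ lowers $E$ by at least $ce^2$. The remaining displacement raises it by at most $C|\zeta_{k,i}|(|e|+|\zeta_{k,i}|)$. Young's inequality gives

$$
E(\theta^k,w_k)-E(\theta^k,w_{k-1})\le-c\|\Delta_k\|^2+C\|\zeta_k\|^2.
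$$

Since $E$ is bounded, summation yields

$$
\sum_{k\le m}(D_k+\|\Delta_k\|^2)\le C\sum_{k\le m}\|\zeta_k\|^2+O(1).
$$

The weights $\bar\tau_k$ are bounded away from zero, so (12) and Lemma C.1 prove the claim. If $\gamma=0$, then $\Delta_k=0$, and (3) with $\varphi=S_{\mathbf1}$ gives $\sum D_k<\infty$. Again (12) applies. ∎

## D Proof of Theorem 3.3

**The problem.** Let $b=|\gamma|$ and $K=(N/4)^{b/2}/15$, with $N$ large enough that $K\ge10^4$. We will choose $\omega\in(0,1/2]$, then a small $\kappa\in(0,1/8]$, then a large $\lambda$. In Steps 1–6, the constants $c,C$ do not depend on $\kappa$, $\lambda$, $\beta_1$ or $\beta_2$.

Write $\theta=(u,x)\in\mathbb R^3\times\mathbb R^2$ and $s(z)=\sqrt{z^2+\kappa^2}$. For $i=1,2$, set

$$
y_i=\tfrac12+\tfrac32\tanh(\lambda x_i),\qquad H_i=1+KN\,s(y_i).
$$

Set also

$$
y_3=1-y_1-y_2,\qquad H_3=N\Big(1+s(y_3)+\sum_{i=1}^2\big[s(y_i)+s(y_i-1)-1\big]\Big).
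$$

Each $H_j$ is convex in $(y_1,y_2)$ and lies in $[1,3KN]$, and $H_3\ge N$. The residuals are

$$
r_j=\sqrt\epsilon\,\big(u_j+(\sqrt{H_j}-1)\tanh u_j\big),\qquad j=1,2,3.
$$

Take $\hat r_t=\ell'(r(\theta_t))-\xi_t$. The $\xi_{t,j}$ are independent and symmetric, and $\xi_{t,j}^2$ equals $1-\omega$ or $1+\omega$ with equal probability.

The $u$-block of $J$ is diagonal with entries at least $\sqrt\epsilon$. Thus Assumption 2.2 holds on $\mathbb R^5$ with $\nu=1$. We have $\|r\|\ge\sqrt\epsilon\|u\|$ and $\Gamma=\{u=0\}$. By Theorem 3.1, $u_t\to0$ and the loss tends to zero.

On $\Gamma$ we have $\mathcal S=\epsilon\sum_jH_j$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors, viewed as values of $y$. Since $\sum_j|y_j|\ge1$, we have $\sum_jH_j\ge2N+2$, with equality up to $C\kappa$ at $\mathbf e_3$. Hence $2N\le\mathcal S_*/\epsilon\le3N$ for small $\kappa$.

Let $y(t)$ be the value of $y$ at $\theta_t$, and let $y^k=y(a_k)$. Let $Z_{k,j}\in[1-\omega,1+\omega]$ be the exponential average of $\xi_{t,j}^2$ at refresh $k$. Then

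$$
\sigma_{k,u_j}=\epsilon\big(1+Z_{k,j}H_j(y^k)\big)+o(1),\qquad\sigma_{k,x_i}=\epsilon+o(1).\tag{13}
$$

So all entries of $v_k$ eventually lie in $[c,C]$, uniformly over adaptivities in $\{\gamma\}\cup[0,3/2]$. Steps 1 and 2 apply to all these adaptivities.

Define $U_k=\sum_jv_{k,u_j}H_j$. On $\Gamma$, the matrix $P_v$ is diagonal and supported on the $x$-coordinates. For test functions independent of $u$, the drift in (3) is therefore

$$
-\frac{\epsilon\eta_t^2}4\sum_{i=1}^2v_{k,x_i}\,\partial_{x_i}\varphi\,\partial_{x_i}U_k,\tag{14}
$$

up to a summable error $O(\eta_t^2\|u_t\|)$.

**Step 1: Confinement.** For $i=1,2$, we have $\partial_{y_i}H_3=N[s'(y_i)+s'(y_i-1)-s'(y_3)]$. This is at least $N/2$ if $y_i\ge5/4$, and at most $-N/2$ if $y_i\le-1/4$. In both regions $\partial_{y_i}H_i$ has the same sign.

Take a smooth convex $\varphi(x_i)\ge0$ that is affine near $\pm\infty$ and vanishes exactly when $y_i\in[-1/4,5/4]$. Its drift (14) is nonpositive, so $\varphi$ converges along the run to a finite limit. A positive limit would keep the drift below a fixed negative multiple of $\eta_t^2$, which is impossible. Thus $(y_1,y_2)$ eventually stays in $Q=[-1/2,3/2]^2$, where $\partial y_i/\partial x_i\ge5\lambda/6$.

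**Step 2: Each block nearly minimizes $U_k$.** Let $\bar U_k=U_k-\min_QU_k\le C$. Convexity and $\operatorname{diam}Q<3$ give $\|\nabla_yU_k\|\ge\bar U_k/3$ on $Q$. By (14), for $a_k\le t'\le t\le a_{k+1}$,

$$
\bar U_k(y(t))\le\bar U_k(y(t'))-c\lambda^2\sum_{j=t'}^{t-1}\eta_j^2\,\bar U_k(y(j))^2+o(1).\tag{15}
$$

Choose $\lambda$ with $c\lambda^2\kappa^2\liminf\tau_k>2C$. Then every late block contains a time at which $\bar U_k\le\kappa$, and (15) gives $\bar U_k(y^{k+1})\le2\kappa$.

Define the *prices* $(\pi_1,\pi_2,\pi_3)=(KNv_{k,u_1},KNv_{k,u_2},Nv_{k,u_3})$, and let $A_k=v_{k,u_1}+v_{k,u_2}+Nv_{k,u_3}$. Then

$$
U_k(y)\ge A_k+\sum_i\pi_i|y_i|,\qquad U_k(\mathbf e_j)\le A_k+\pi_j+C\kappa.\tag{16}
$$

If $j$ has the lowest price, these bounds and $\sum_i|y_i|\ge1$ imply

$$
\sum_{i\ne j}(\pi_i-\pi_j)\,|y_i^{k+1}|\le C\kappa.\tag{17}
$$

For small $\kappa$, they also verify the hypothesis of Proposition 3.4.

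**Step 3: Nonnegative adaptivity.** Let the adaptivity be $\gamma'\in[0,3/2]$. On $Q$ we have $1+Z_{k,i}H_i\le4KN$ for $i=1,2$, and $1+Z_{k,3}H_3\ge N/2$. By (13), eventually

$$
\pi_i/\pi_3\ge K(8K)^{-3/4}-o(1)>2,\qquad i=1,2.
$$

By (17), every late $y^k$ is within $C\kappa$ of $\mathbf e_3$. By (15) and (16), so is every late $y(t)$, with a larger $C$. This proves part 2 for small $\kappa$.

**Step 4: A trap for negative adaptivity.** Now let the adaptivity be $\gamma=-b$. Define the *scores*

$$
q_k=(2\epsilon)^b\,\big(w_{k,u_1},\,w_{k,u_2},\,K^2w_{k,u_3}\big).
$$

Since $\pi_j=KN(2\epsilon)^{b/2}q_{k,j}^{-1/2}$, the highest score has the lowest price. We call its index the *winner*. With $I(H,Z)=((1+ZH)/2)^{-b}$ and $(\chi_1,\chi_2,\chi_3)=(1,1,K^2)$, equation (13) gives

$$
q_{k,j}=\tfrac12q_{k-1,j}+\tfrac12\chi_j\,I(H_j(y^k),Z_{k,j})+o(1).\tag{18}
$$

If $H\ge N$ and $Z\ge1/2$, then $K^2I(H,Z)\le K^2(N/4)^{-b}=1/225$. Choose $\omega$ so that $|I(H,Z)-1|\le0.005$ whenever $1\le H\le1+\omega$ and $|Z-1|\le\omega$. Eventually,

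$$
q_{k,3}\le0.005,\qquad q_{k,1},q_{k,2}\le1.01.
$$

Put

$$
\Delta=\min\Big\{0.1,\ \tfrac14\min_{1\le H\le3KN}\big[I(H,1-\omega/2)-I(H,1)\big]\Big\}>0.
$$

Call block $k$ *decisive* if its winner $j$ leads both other scores by at least $\Delta$. The price gaps are then at least $c\Delta$, so (17) gives $\|y^{k+1}-\mathbf e_j\|\le C\kappa$. For small $\kappa$, this implies

$$
H_j(y^{k+1})\ge N,\qquad H_i(y^{k+1})\le1+\omega\quad\text{for }i\in\{1,2\}\setminus\{j\}.
$$

Let $d_k=q_{k,1}-q_{k,2}$. By (18), every late decisive block has two properties:

- **(a)** $\max(q_{k+1,1},q_{k+1,2})\ge0.49$, so the next winner is $1$ or $2$.
- **(b)** If its own winner is $1$ or $2$, then $\big|d_{k+1}-\frac12(d_k-\operatorname{sign}d_k)\big|\le0.01$.

Suppose $|d_k|\in[0.2,0.55]$. Then block $k$ is decisive with winner $1$ or $2$. By (b), $d_{k+1}$ has the opposite sign and $|d_{k+1}|\in[0.215,0.41]$. Once this trap is entered at a late time, the winners therefore alternate forever.

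Three consecutive late decisive blocks $k,k+1,k+2$ lead into the trap. By (a), the last two have winner $1$ or $2$. By (b), $|d_{k+2}|\le0.51$, and then $|d_{k+3}|\in[0.235,0.51]$.

**Step 5: The trap is entered almost surely.** Fix $n_0\ge1$ with $\beta_2^{n_0}\le1/4$. Form provisional scores from (18) by using $y(a_k-n_0)$ in place of $y^k$, setting $Z=1$, and dropping the error term. Let $j$ be the first index maximizing them. It is known at time $a_k-n_0$.

Let $B_k$ be the event that, for all $a_k-n_0<t\le a_k$, we have $\xi_{t,j}^2=1-\omega$ and $\xi_{t,i}^2=1+\omega$ for $i\ne j$. These steps carry at least $3/4$ of the averaging weight. On $B_k$, therefore, $Z_{k,j}\le1-\omega/2$ and $Z_{k,i}\ge1$.

Since $y^k-y(a_k-n_0)\to0$, score $j$ exceeds its provisional value by at least $2\Delta-o(1)$. The other scores exceed theirs by at most $o(1)$. For large $k$, the event $B_k$ thus makes block $k$ decisive.

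For large $k$, the event $B_k$ has conditional probability $8^{-n_0}$ given $\mathcal H_{a_{k-1}}$, so these events are independent. Three consecutive ones occur infinitely often, and the trap is entered almost surely. Here $n_0$ depends on $\beta_2$, but the problem does not.

**Step 6: All late iterates are sharp.** In the trap, $y^k$ alternates between $C\kappa$-neighborhoods of $\mathbf e_1$ and $\mathbf e_2$. The iterates therefore do not converge.

Each of the first two scores receives an input $I\ge0.995$ at every second refresh, so both eventually exceed $0.24$. Consequently $\pi_i/\pi_3\le(0.005/0.24)^{1/2}<1/6$ for $i=1,2$. Throughout each late block, (15) and (16) give

$$
\pi_3|y_3(t)|\le\max(\pi_1,\pi_2)+C\kappa+o(1).
$$

For small $\kappa$, it follows that $|y_3(t)|\le1/4$, and hence $|y_1(t)|+|y_2(t)|\ge3/4$. Thus

$$
\liminf_t\mathcal S(\theta_t)\ge\tfrac34\epsilon KN\ge\tfrac14K\mathcal S_*\ge\frac{\mathcal S_*}{60}\Big(\frac{\mathcal S_*}{12\epsilon}\Big)^{b/2}.
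$$

Finally, on $\Gamma$ the regularizer $R_\gamma$ is an increasing affine function of $\sum_j(1+H_j)^{1+b/2}$, which is convex in $y$. At late iterates $\max_jH_j\ge3KN/8$, whereas $\max_jH_j\le3N$ at $\mathbf e_3$. So $R_\gamma$ exceeds its value at $\mathbf e_3$ by a fixed amount. Convexity and Step 1 then bound $\|P\nabla R_\gamma\|$ below by a positive constant that depends only on the problem. This proves part 1. ∎

## E Proof of Proposition 3.4

Let $\underline w_k=\min_iw_{k,i}$. The hypothesis gives

$$
\sum_iw_{k,i}^{-1/2}h_i(\theta^{k+1})\le2\nu\mathcal S_*\,\underline w_k^{-1/2}.\tag{19}
$$

If $w_{k,i}\le4\underline w_k$, then $h_i(\theta^{k+1})\le4\nu\mathcal S_*$. Cauchy–Schwarz gives $g_{t,i}^2\le\Xi^2h_i(\theta_t)/\nu+o(1)$. For large $k$, therefore, $\sigma_{k+1,i}\le4\Xi^2\mathcal S_*+2\epsilon$, and

$$
w_{k+1,i}\ge w_\circ:=\tfrac12(4\Xi^2\mathcal S_*+2\epsilon)^\gamma.
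$$

Every other coordinate satisfies $w_{k+1,i}\ge2\underline w_k$. Hence $\underline w_{k+1}\ge\min(2\underline w_k,w_\circ)$, and eventually $\underline w_k\ge w_\circ$.

Since $\sigma_k\ge\epsilon$ and $\gamma<0$, we also have $w_{k,i}\le\epsilon^\gamma$. Substituting both bounds in (19) gives $\mathcal S(\theta^{k+1})\le2\mathcal S_*(\epsilon^\gamma/w_\circ)^{1/2}$, which is the claim. ∎

## F Proof of Proposition 3.5

At $p=1/2$, we have $\tau_k=\eta_0^2\ln(a_{k+1}/a_k)+o(1)$. A long schedule has $\liminf a_{k+1}/a_k>1$, so (6) is $O(\sqrt T)$.

For a short schedule, $a_{k+1}/a_k\to1$. We exploit oscillating step sizes, as in Reddi et al. (2018). Set the last $\lceil\ln a_k\rceil$ slopes up to time $a_k$ equal to $0$ for odd $k$ and to $1$ for even $k$. Then $\sigma_k$ approaches $\epsilon$ along odd $k$ and $1+\epsilon$ along even $k$. Since $\gamma\ne0$, the values $v_k$ approach a two-cycle $v_-<v_+$. These prescribed steps move the iterate by $o(1)$ and contribute $O(\ln a_k)$ to the loss.

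Use the remaining steps as follows. In blocks with $v_k\approx v_+$, play slope $-1$ until the iterate reaches $1$. In blocks with $v_k\approx v_-$, play slope $1$ until it reaches $0$. Otherwise play slope $0$. Each crossing takes $O(\sqrt{a_k})$ steps, so it fits in every late block. The algorithm is deterministic, so this defines a fixed loss sequence.

Against the comparator $0$, the upward and downward crossings contribute

$$
-(1+o(1))\frac{\sqrt{a_k}}{2\eta_0v_+}\qquad\text{and}\qquad(1+o(1))\frac{\sqrt{a_k}}{2\eta_0v_-},
$$

respectively. Each late pair of blocks thus contributes at least $c\sqrt{a_k}$. The number of pairs within $[T/2,T]$ tends to infinity, while an unfinished pair changes the total by $O(\sqrt T)$. Therefore $\mathrm{Regret}_T/\sqrt T\to\infty$. ∎
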